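\documentclass[10pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\half}{\lceil \alpha/2\rceil}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\m}{\mathbf{m}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bfseries Oblivious Updates with GHZ States:\\
A Short Proof and a Correction of the Bandwidth Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stale node in an MDS-coded storage system must recompute its share from $k$
up-to-date helpers, none of which knows where the file was edited. Dubey states
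that if the helpers are entangled and send whole $q$-dimensional qudits, the
optimal zero-error download for per-node storage $\alpha$ is $\half k\log_2 q$.
We give a short, self-contained proof of this formula for every linear $(n,k)$
MDS code with $n>k\ge2$ over an odd prime field, provided that an update may
change up to $t$ symbols with $t\ge\half$. This covers unrestricted updates for
all $\alpha$, and single-symbol updates for $\alpha=2$. The protocol uses
$\half$ independent GHZ states in place of one large CSS code, and does not need
the hypothesis $q>\half k$. The condition on $t$ cannot be weakened: for smaller
$t$ and $q\ge\alpha$, interleaved codes have optimum $tk\log_2q$. In particular,
the original statement, which is made for single-symbol updates, has
counterexamples for every $\alpha\ge3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A storage node that is offline while a file is edited comes back with an
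outdated share. In the \emph{oblivious update} problem of Nakkiran, Shah, and
Rashmi~\cite{nsr}, it must obtain the new share from other nodes, although
nobody has recorded the position or the value of the edit. For MDS codes and a
single changed symbol, they proved that each of $k$ helpers must send at least
two field symbols.

Dubey~\cite{dubey} lets the helpers share entanglement and send qudits. The main
theorem of that paper states that the optimal bandwidth is $\half k\log_2q$ for
every MDS code with per-node storage $\alpha\ge2$ over a prime field of size
$q>\half k$. Its protocol uses a CSS code on $\half k$ qudits. One parity-check
matrix is Vandermonde. The other is obtained from the Schwartz--Zippel lemma, or
from Reed--Solomon duality, so that each helper's block has full rank.

\textbf{Our contribution.} We give a proof that needs none of this code
construction. We also have to correct the statement. The problem
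in~\cite{dubey} is posed for one changed symbol, but the converse there lets the
new share range freely while the old share stays fixed, as if updates were
unrestricted. For one changed symbol and $\alpha\ge3$ the statement is false, so
we do not prove it in that form. We prove it under the weakest condition on the
number of changed symbols that makes it true for all codes.

\begin{theorem}[Main result]\label{thm:main}
Let $\mathcal C$ be a linear $(n,k)$ MDS code over $\Fq$ with $n>k\ge2$,
per-node storage $\alpha\ge2$, and $q$ an odd prime. Suppose that an update may
change up to $t$ file symbols, where $t\ge\half$. Among zero-error
entanglement-assisted protocols in which each of $k$ helpers sends a whole
number of $q$-dimensional qudits, the optimal bandwidth is
\[
  \gamma_u^q=\half\, k\log_2q .
\]
It is attained with $\half$ qudits per helper, by a protocol that is correct for
every $t$.
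\end{theorem}

For $k\ge2$, every prime $q>\half k$ is odd. Theorem~\ref{thm:main} therefore
contains the achievability claim of~\cite{dubey} for all $\alpha$, the
single-symbol optimum for $\alpha=2$, and the optimum for all $\alpha$ in the
unrestricted setting that the converse of~\cite{dubey} treats.
Proposition~\ref{prop:sharp} shows that the threshold $t\ge\half$ is exact.

\textbf{Key insight.} The new share is a sum of $k$ vectors, one known to each
helper. Vectors are added coordinate by coordinate, so the coordinates need not
be tied together by a code. One GHZ state adds two coordinates at the price of
one qudit per helper, and $\half$ such states add them all.

\textbf{Related work.} The individual tools are known. Adding two pairs of
symbols with a Bell pair is the two-sum protocol of Song and
Hayashi~\cite{song}, a variant of superdense coding~\cite{bw}. It was extended
to many senders by the $N$-sum box~\cite{nsum}, with which Yao and
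Jafar~\cite{yao} found the capacity of summation over a quantum multiple-access
channel. Our Lemma~\ref{lem:sum} is a special case of that construction. It is
essentially the $\alpha=2$ protocol of~\cite{dubey} run on one explicit state,
and a similar GHZ computation appears in~\cite[Lemma~1]{nomeir}. The
simplification lies in observing that this case gives every $\alpha$.
Lemma~\ref{lem:dense} is the standard optimality of superdense coding
(see~\cite{nayak}). The two-update comparison in our converse and the
compression in our counterexamples are adapted from~\cite{nsr}; Prakash and
M\'edard~\cite{prakash} treat $t$-sparse updates with a single classical sender.
The use of entangled helpers in storage comes from the work of Hu, Nomeir,
Aytekin, and Ulukus on repair~\cite{hu1,hu2}.

\textbf{Paper organization.} Sections~\ref{sec:problem}--\ref{sec:example} give
the model, the classical background, and an example. The whole proof of
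Theorem~\ref{thm:main} is in Sections~\ref{sec:ach} and~\ref{sec:conv}, and it
uses no result from the papers above. Section~\ref{sec:disc} treats $t<\half$,
and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Storage Code}

Throughout, $q$ is an odd prime, $n>k\ge2$, $\alpha\ge2$, and $B=\alpha k$. A
file is a vector $\m\in\Fq^B$, and node $j$ holds the share $\Gamma_j\m$, where
$\Gamma_j\in\Fq^{\alpha\times B}$. The code is MDS: the map from the file to the
shares of any $k$ nodes is a bijection. In particular each $\Gamma_j$ has rank
$\alpha$.

\subsection{Oblivious Update Problem}

Fix an integer $t\ge1$. An \emph{update} replaces $\m$ by a file $\m'$ such that
$\m'-\m$ has Hamming weight at most $t$. Thus $t=1$ is the single-symbol problem
and $t=B$ is the unrestricted one. The stale node $s$ holds $\Gamma_s\m$ and
wants $\Gamma_s\m'$. It contacts $k$ other nodes, which we number $1,\dots,k$.
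Helper $i$ knows only $\Gamma_i\m'$.

\subsection{Entanglement-Assisted Model}

\begin{definition}[Protocol and bandwidth]
The helpers start with a shared finite-dimensional state that is independent of
the files. Helper $i$ applies to its part a quantum channel determined by
$\Gamma_i\m'$, and sends the output, of dimension $D_i=q^{\beta_i}$ with
$\beta_i$ an integer. The stale node performs a measurement, determined by
$\Gamma_s\m$, on everything it receives. For every update, the outcome must be
$\Gamma_s\m'$ with probability one. The \emph{bandwidth} is $\sum_i\log_2D_i$,
and $\gamma_u^q$ is its minimum over all protocols.
\end{definition}

Our converse holds in this generality. Our protocols use only a pure shared
state, local unitaries, and equal $\beta_i$, so they also fit the narrower
description in~\cite{dubey}.

\section{Classical Baseline}
\label{sec:classical}

For $t=1$, a classical protocol with $k$ helpers downloads at least $2k\log_2q$
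bits~\cite[Theorem~4]{nsr}. At $\alpha=2$, Theorem~\ref{thm:main} gives exactly
half of this. Codes built from Cauchy matrices meet the classical bound whatever
the value of $\alpha$~\cite[Theorem~5]{nsr}. So the larger bound
$\alpha k\log_2q$ in~\cite[Theorem~2]{dubey} does not hold in general for $t=1$.
It is the classical optimum when $t\ge\half$ (Remark~\ref{rem:classical}).

\section{Illustrative Example: $(n,k)=(3,2)$}
\label{sec:example}

Take $\alpha=3$ and $q=5$. The file is $(x,y)$ with $x,y\in\mathbb F_5^3$. The
helpers store $x$ and $y$, and the stale node stores $w=x+y$. Write
$\omega=e^{2\pi\mathrm i/q}$.

Suppose that the helpers share $q^{-1/2}\sum_z\ket{z,z}$ and hold pairs
$(a_1,b_1)$ and $(a_2,b_2)$. The first applies
$\ket z\mapsto\omega^{b_1z}\ket{z+a_1}$ and the second applies
$\ket z\mapsto\omega^{b_2z}\ket{z-a_2}$. Up to a phase, the result is the
generalized Bell state labelled $(a_1+a_2,\,b_1+b_2)$. Two Bell pairs therefore
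deliver all three coordinates of $w'=x'+y'$, with bandwidth $4\log_25$. By
Theorem~\ref{thm:main} this is optimal for $t\ge2$.

For $t=1$, one Bell pair is enough. Use it to deliver
$(w_1'+w_3',\,w_2'+w_3')$, and let the stale node subtract
$(w_1+w_3,\,w_2+w_3)$. A change by $\delta$ in the first, second, or third
coordinate of $w$ leaves the difference $(\delta,0)$, $(0,\delta)$, or
$(\delta,\delta)$, which identifies the change. The bandwidth is $2\log_25$.
Since $5>\lceil3/2\rceil\cdot2$, this code meets the hypotheses
of~\cite[Theorem~1]{dubey}, which asserts an optimum of $4\log_25$.

\section{General Achievability}
\label{sec:ach}

\begin{theorem}[Achievability]\label{thm:ach}
For every $L\in\Fq^{r\times\alpha}$, the stale node can learn $L\Gamma_s\m'$,
for arbitrary $\m'$, from $\lceil r/2\rceil$ qudits per helper. In particular,
taking $L=I$, an update can be completed with $\half$ qudits per helper.
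\end{theorem}

\begin{lemma}[Two sums from one GHZ state]\label{lem:sum}
If helper $i$ holds $a_i,b_i\in\Fq$, then one qudit from each helper suffices
for the stale node to learn $a=\sum_ia_i$ and $b=\sum_ib_i$.
\end{lemma}

\begin{proof}
Choose nonzero $c_1,\dots,c_k\in\Fq$ with sum $0$: take pairs $1,-1$, together
with one triple $1,1,-2$ if $k$ is odd. The helpers share
$q^{-1/2}\sum_{z\in\Fq}\ket{z,\dots,z}$, and helper $i$ applies
$\ket z\mapsto\omega^{b_iz}\ket{z+a_i/c_i}$, where $\omega=e^{2\pi\mathrm i/q}$.
The stale node receives
\[
  \ket\psi=q^{-1/2}\sum_{z\in\Fq}\omega^{bz}\,
  \ket{z+a_1/c_1,\ \dots,\ z+a_k/c_k}.
\]
Every basis vector $\ket x$ in this sum has $\sum_ic_ix_i=a$, and adding $1$ to
all coordinates multiplies $\ket\psi$ by $\omega^{-b}$. So $\ket\psi$ is an
eigenvector of the unitaries
\[
  \ket x\mapsto\omega^{\sum_ic_ix_i}\ket x
  \qquad\text{and}\qquad
  \ket x\mapsto\ket{x_1+1,\dots,x_k+1},
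\]
with eigenvalues $\omega^a$ and $\omega^{-b}$. They commute because
$\sum_ic_i=0$, and measuring both reveals $a$ and $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
The helpers' shares determine the file linearly, so
$L\Gamma_s\m'=\sum_iP_i\Gamma_i\m'$ for fixed matrices
$P_i\in\Fq^{r\times\alpha}$. Helper $i$ computes the $i$th summand and appends a
zero if $r$ is odd. Apply Lemma~\ref{lem:sum} to each of the
$\lceil r/2\rceil$ pairs of coordinates.
\end{proof}

\section{Converse}
\label{sec:conv}

\begin{theorem}[Converse]\label{thm:conv}
For every $t\ge1$, every protocol satisfies $D_i^2\ge q^{\min(2t,\alpha)}$ for
each helper $i$. Hence $\beta_i\ge\min(t,\half)$.
\end{theorem}

\begin{lemma}[Superdense coding bound]\label{lem:dense}
Let $\rho_1,\dots,\rho_N$ be states on $A\otimes R$ with pairwise orthogonal
supports and the same marginal $\sigma$ on $R$. Then $N\le D^2$, where
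$D=\dim A$.
\end{lemma}

\begin{proof}
For vectors $\psi=\sum_{j=1}^D\ket j\otimes\psi_j$ and
$\phi=\sum_{j=1}^D\ket j\otimes\phi_j$, the Cauchy--Schwarz inequality gives
\[
  |\langle\phi|\psi\rangle|^2
  \le D\sum_j|\langle\phi_j|\psi_j\rangle|^2
  \le D\sum_{j,l}|\langle\phi_j|\psi_l\rangle|^2
  =D\,\bra\phi\bigl(I\otimes\tr_A\ket\psi\bra\psi\bigr)\ket\phi .
\]
Writing $\rho_u$ as a mixture of pure states, we get
$\rho_u\le D\,(I\otimes\sigma)$. The projectors $\Pi_u$ onto the supports
satisfy $\sum_u\Pi_u\le I$, so
$N=\sum_u\tr(\Pi_u\rho_u)\le D\tr(I\otimes\sigma)=D^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $U$ be the span of $\min(2t,\alpha)$ independent columns of $\Gamma_s$. By
the MDS property, for each $u\in U$ there is a file $\m_u$ whose share is $u$ at
node $s$ and $0$ at every helper other than $i$. Let $\rho_u$ be the state
received when the new file is $\m_u$; it does not depend on the old file. Only
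helper $i$'s channel varies with $u$, so all the $\rho_u$ have the same marginal
on the systems sent by the other helpers.

Take $u\ne v$ in $U$. Since $u-v$ is a combination of at most $2t$ columns of
$\Gamma_s$, we can write $u-v=\Gamma_s(\mathbf e-\mathbf f)$ with $\mathbf e$
and $\mathbf f$ of weight at most $t$. The two updates
\[
  \m_u-\mathbf e\ \longrightarrow\ \m_u
  \qquad\text{and}\qquad
  \m_v-\mathbf f\ \longrightarrow\ \m_v
\]
start from the same stale share, $u-\Gamma_s\mathbf e=v-\Gamma_s\mathbf f$. One
and the same measurement must therefore return $u$ on $\rho_u$ and $v$ on
$\rho_v$ with certainty, so these states have orthogonal supports.
Lemma~\ref{lem:dense} gives $|U|\le D_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:ach} attains $\beta_i=\half$ for all $i$. For $t\ge\half$,
Theorem~\ref{thm:conv} requires $\beta_i\ge\half$ for all $i$.
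\end{proof}

\begin{remark}[Classical helpers]\label{rem:classical}
If the helpers send deterministic classical messages, the same two updates show
that helper $i$ sends different messages for different $u\in U$. For $t\ge\half$
the classical optimum is thus $\alpha k\log_2q$, attained by sending whole
shares. Entanglement halves it exactly when $\alpha$ is even.
\end{remark}

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with the Original Proof}

The protocol above has no parity-check matrices to construct and no block ranks
to verify, and the helpers solve no linear systems. This is also why the field
no longer has to grow with $\alpha$ and $k$.

The converse in~\cite[Theorem~5]{dubey} fixes the old share and counts
$q^\alpha$ possible new shares. When $t=1$, at most $1+B(q-1)$ new shares are
compatible with a given old one, so that count is not justified. Our argument
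lets the old share depend on the pair $u,v$, which is harmless because the
received state does not depend on it.

The assumption $k\ge2$, which is made in~\cite[Lemma~1]{dubey} as well, is
necessary. A lone helper has no entangled partner, and its $|U|$ orthogonal
states force $D_1\ge|U|$.

\subsection{Scope: Updates of Fewer Than $\half$ Symbols}

Call a code \emph{interleaved} if $\Gamma_j=g_j\otimes I_\alpha$ for row vectors
$g_j\in\Fq^k$, any $k$ of which are independent. Interleaved Reed--Solomon codes
are examples whenever $k<n\le q$.

\begin{proposition}[The threshold is exact]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $t<\half$ and $q\ge\alpha$, every interleaved code has
  $\gamma_u^q=tk\log_2q$.
\item[(b)] If $t=1$, $\alpha\ge5$, and $q>\half k$, every linear MDS code has
  $\gamma_u^q\le2k\log_2q$.
\end{enumerate}
In both cases $\gamma_u^q<\half k\log_2q$.
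\end{proposition}

\begin{proof}
Let $S$ be the set of possible differences $\Gamma_s(\m'-\m)$. Suppose that
$L\in\Fq^{r\times\alpha}$ is injective on $S$. The stale node can learn
$L\Gamma_s\m'$ by Theorem~\ref{thm:ach}, subtract $L\Gamma_s\m$, and look up the
difference in $S$. So $\lceil r/2\rceil$ qudits per helper suffice.

(a) Each column of $\Gamma_s$ has weight at most $1$, so the vectors in $S$ have
weight at most $t$. Let $L$ be a $2t\times\alpha$ Vandermonde matrix on distinct
points. Any $2t$ of its columns are independent, so it is injective on $S$.
Theorem~\ref{thm:conv} gives the matching lower bound.

(b) We use the Gilbert--Varshamov argument. Here $q\ge7$ and $B<2q$, so
$|S|\le Bq<2q^2$. The set $T=S-S$ is closed under scalar multiplication and has
$|T|<4q^4<q^5$. Choose a subspace $K\subseteq\Fq^\alpha$ that is maximal subject
to $K\cap T=\{0\}$. If $v\notin K$, then $T$ contains $\kappa+\lambda v$ for
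some $\kappa\in K$ and $\lambda\ne0$, so $v\in K+T$. Hence $K+T=\Fq^\alpha$, and
$K$ has codimension at most $4$. A matrix with at most four rows and kernel $K$
is injective on $S$.
\end{proof}

The hypothesis $q>\half k$ implies $q\ge\alpha$. Part~(a) therefore gives
counterexamples to the single-symbol statement of~\cite{dubey} for every
$\alpha\ge3$. Part~(b) shows that for $\alpha\ge5$ it fails for every code, so
it cannot be rescued by reading it as a worst case over codes.

\section{Conclusion}
\label{sec:concl}

For linear MDS codes with $n>k\ge2$ over odd prime fields, repeating one GHZ
protocol attains the optimal whole-qudit bandwidth $\half k\log_2q$ as soon as
$\half$ symbols may change. For sparser updates the optimum can be smaller.

We leave two questions open. (1)~For $t<\half$, the optimum lies between
$tk\log_2q$ and $\half k\log_2q$; what is its value for a given code that is not
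interleaved? (2)~For odd $\alpha$, how much is saved by dimensions that are not
powers of $q$, as asked in~\cite{dubey}?

\end{document}
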